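# The Exact Asymptotic Data-Time Tradeoff of Relaxed Optimal $k$-Thresholding with Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxed optimal $k$-thresholding (ROT) recovers a sparse vector in $\mathbb R^n$ from $m$ measurements by solving a convex program before each thresholding step. Xu and Zhang proved that it converges linearly, with a factor of order $\sqrt{k\log(n/k)/m}$. This paper determines how far that factor can be improved for the worst asymptotic rate among runs converging to the signal. We assume noiseless Gaussian measurements, exactly $k\le n/2$ nonzero entries, $k\to\infty$ and $\limsup k/m<1$. For a fixed signal and every step size $\eta\le1/m$, matching lower and upper bounds give the rate
$$1-\eta m+(1+o(1))\,\eta m\sqrt{1-(1-k/m)^2}.$$
At $\eta=1/m$ this is strictly smaller than the rate of iterative hard thresholding with its best constant step size. At that step size, the run started from zero attains the rate when the nonzero entries have equal magnitude and $m\gg k^2\log n$. If the signal may depend on the matrix, $n/k\to\infty$ and $m\ge k\log(n/k)$, then no constant step size improves the order $\sqrt{k\log(n/k)/m}$.

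## I. Introduction

Compressed sensing asks for a $k$-sparse vector $x^\star\in\mathbb R^n$ given $y=Ax^\star$, where $A\in\mathbb R^{m\times n}$. Iterative hard thresholding (IHT) [1] alternates a gradient step with the operator $\mathcal H_k$, which keeps the $k$ entries of largest magnitude. Zhao [2] proposed letting the residual decide which entries survive. The convex relaxation of his method is as follows.

> **Algorithm 1 (ROT).** Given $x^0$ and $\eta>0$, repeat for $p=0,1,\dots$:
> 1. $u^p=x^p+\eta A^T(y-Ax^p)$.
> 2. Choose $w^p$ minimizing $\|y-A(u^p\odot w)\|_2$ subject to $\sum_iw_i=k$ and $0\le w_i\le1$.
> 3. $x^{p+1}=\mathcal H_k(u^p\odot w^p)$.

Here $\odot$ is the entrywise product. The variant ROTP adds a least-squares fit on the selected support.

Convergence under restricted isometry conditions was proved in [2], [3]. Following the analysis of projected gradient methods in [4], Xu and Zhang [5] related the convergence factor to the number of measurements. They treat $\eta m\le1$, and for $\eta=1/m$ their factor is of order $\sqrt{k\log(n/k)/m}$. These are upper bounds. They leave open how fast ROT really is and whether its convex program makes it faster than IHT, whose exact local rate is known [6].

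We show that near $x^\star$, ROT is to first order a power iteration projected onto a cone. This gives its exact asymptotic rate whenever the support columns are independent (Theorem 1). We evaluate this rate in closed form for Gaussian matrices and $\eta m\le1$ (Theorem 2). For $\eta=1/m$, flat signals and $m\gg k^2\log n$, the start $x^0=0$ attains it (Theorem 3). For $n/k\to\infty$, the logarithm in [5] is necessary in a bound that covers all signals at once (Theorem 4). All results concern noiseless data and the limit of many iterations.

Several ideas come from earlier work. Cone-projected power iterations are studied in [7]. The constant $\sqrt2$ that appears as $k/m\to0$ is the value of non-negative PCA on pure noise, found by Montanari and Richard [8]. Our problem involves two nonnegative vectors, because the error of ROT can alternate between two directions. For this reason we need a matrix version of Gordon's inequality [9]. An asymptotic inequality of that kind was recently proved in [10] by enforcing the Ghirlanda–Guerra identities. Lemma 4 is a variant resting on the same mechanism, and we claim no priority for the method. Its proof adapts Talagrand's positivity principle as presented by Panchenko [11], and Panchenko's argument for the symmetry of overlaps [12]. Lemma 3 uses sign counting in the style of Wendel [13].

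Section II fixes notation. Section III states the results, Section IV evaluates them numerically, and Section V concludes. Complete proofs are in the appendices.

## II. Preliminaries

### A. Useful definitions

Throughout, $x^\star$ has support $S$ with $|S|=k\le n/2$, and the columns $a_j$ of $A$ with $j\in S$ are linearly independent. ROT commutes with changing the sign of a column together with its coordinate. We therefore take $x^\star_S>0$, with smallest entry $x_{\min}$.

We write $|\cdot|$ for the Euclidean norm, $v_+$ for the entrywise positive part, and $P_v^\perp$ for the projection onto $v^\perp$. Put
$$\tau=\eta m,\qquad \kappa=k/m,\qquad \rho=\sqrt{\kappa(2-\kappa)}=\sqrt{1-(1-\kappa)^2},$$
$$\phi_j=a_j/\sqrt m,\quad \Phi=(\phi_j)_{j\in S},\quad G=\Phi^T\Phi,\quad H=G^{-1},\quad M=I-\tau G.$$
Let $\sigma$ be the smallest singular value of $\Phi$.

The *asymptotic rate* of ROT is
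$$R=\sup\ \limsup_{p\to\infty}|x^p-x^\star|^{1/p},$$
where the supremum is over all runs converging to $x^\star$. Any contraction factor valid near $x^\star$ is at least $R$.

On $\mathbb R^k$, let $\langle v,v'\rangle_G=v^TGv'$ and $\|v\|=|\Phi v|$. The matrix $M$ is self-adjoint for this inner product and has the same operator norm for $\|\cdot\|$ as for $|\cdot|$. Let $\Pi$ be the $\|\cdot\|$-projection onto the cone $K=\{v:Gv\ge0\}$, and let $Fv=\Pi(Mv)$. Then
$$\Pi d=\arg\min_{z\ge d}\|z\|,\qquad \|\Pi d\|=\max_{v\in K,\ \|v\|\le1}\langle v,d\rangle_G.\tag{1}$$
Indeed, the projection and the minimization have the same optimality conditions: $Gz\ge0$, $z\ge d$ and $\langle z,z-d\rangle_G=0$. These also give
$$\|z-\Pi d\|^2\le\|z\|^2-\|\Pi d\|^2\qquad(z\ge d).\tag{2}$$

A matrix is *Gaussian* if its entries are independent $N(0,1)$. We denote by $W$ a $k\times k$ GOE matrix with off-diagonal variance $1/k$. Random $o(1)$ terms tend to zero in probability.

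### B. Useful facts

**Fact 1** ([14], [15]). Let $X$ be an $N\times t$ Gaussian matrix with $t\le N$.

a) With probability at least $1-2e^{-u^2/2}$, all singular values of $X$ are within $\sqrt t+u$ of $\sqrt N$.

b) If $N\to\infty$ and $t/N\to c\in(0,1)$, the extreme singular values of $X/\sqrt N$ tend to $1\pm\sqrt c$.

c) If $t\to\infty$ and $t/N\to0$, the spectral distribution of $(X^TX-NI)/\sqrt{Nt}$ tends to the semicircle law on $[-2,2]$.

Suppose $A$ is Gaussian, $k\to\infty$ and $\kappa\to0$. By a) and c), the ordered eigenvalues of $(I-G)/\sqrt\kappa$ are uniformly close to the semicircle quantiles, as are those of $W$. Giving both matrices the same Haar eigenvectors couples them so that
$$\|(I-G)/\sqrt\kappa-W\|_{\rm op}=o(1).\tag{3}$$

**Fact 2** (State evolution; see, e.g., [16]). Let $f_0=1$, and let $f_t:\mathbb R^t\to\mathbb R$ be Lipschitz. Define a centered Gaussian sequence by $\mathbf EZ_sZ_t=\mathbf Ef_sf_t$, where $f_t=f_t(Z_0,\dots,Z_{t-1})$, and assume it is nondegenerate. Put $b_{ts}=\mathbf E\,\partial_sf_t$. Applying the functions entrywise, define
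$$v^t=f_t(z^0,\dots,z^{t-1}),\qquad z^t=Wv^t-\sum_{s<t}b_{ts}v^s.$$
Then $(v^s)^Tv^t/k\to\mathbf Ef_sf_t$ in probability as $k\to\infty$.

## III. Theoretical Guarantees

We begin with five lemmas, proved in Appendix E. The first two are deterministic.

**Lemma 1.** In one step of ROT, put
$$d=(x^\star-u^p)_S,\qquad \epsilon=\frac{2\sqrt k}{\sigma x_{\min}}\max_j|\phi_j|\,\max_{j\notin S}|u_j^p|.$$
If $\|d\|\le\sigma x_{\min}/8$ and $\epsilon\le1/2$, then for every minimizer $w^p$ the support of $x^{p+1}$ is $S$, and
$$\|(x^\star-x^{p+1})_S-\Pi d\|\le6\sqrt\epsilon\,\|d\|.$$

**Lemma 2.** Let $L\ge\|M\|_{\rm op}$ be positive, and put $q(v)=\|Fv\|/(L\|v\|)$. Suppose that $e^0\in K\setminus\{0\}$, $q(e^0)\ge2c>0$, and
$$\|e^{p+1}-Fe^p\|\le\delta_pL\|e^p\|,\qquad \Sigma:=\sum_p\delta_p\le c^2/4.$$
Then $\liminf_p\|e^p\|^{1/p}\ge L\,(q(e^j)-4\Sigma/c)$ for every $j$.

In the next two lemmas, $A$ is Gaussian, $x^\star$ is deterministic, $k\to\infty$, and $\kappa$ has a limit in $(0,1)$.

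**Lemma 3.** The quantity $\mu=\min_{\lambda\ge0,\lambda\ne0}|\lambda|^2/(\lambda^TH\lambda)$ equals $1-\rho+o(1)$.

**Lemma 4.** For each $m$, let $\mathcal X$ be a deterministic compact set of tuples $(z,r,s,b)$, where $z\in\mathbb R^k$ and $r\in\mathbb R^m$ are unit vectors, $s\perp r$, $b\perp z$, and $|s|,|b|\le2$. Suppose that, with probability bounded away from zero, some tuple satisfies $\Phi z=s$ and $\Phi^Tr=b$.

Let $g_1,g_2\in\mathbb R^m$ and $h_1,h_2\in\mathbb R^k$ have independent $N(0,1/m)$ entries. Then for every $\delta>0$, with probability tending to one, some tuple satisfies
$$|g_1^Tr+h_1^Tz|\le\delta,\qquad |P_r^\perp g_1-s|\le h_2^Tz+\delta,\qquad |P_z^\perp h_1-b|\le g_2^Tr+\delta.\tag{4}$$

**Lemma 5.** Let $v^0=\mathbf 1$ and $v^{t+1}=(Wv^t)_+$. As $k\to\infty$, $|v^t|/\sqrt k$ tends in probability to a constant $n_t>0$. The ratios $n_{t+1}/n_t$ start at $1/\sqrt2$, are nondecreasing, and have limit at least $\sqrt2$.

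We can now give the rate for an arbitrary matrix.

**Theorem 1.** Under the standing assumptions of Section II-A and for every $\eta>0$, ROT converges to $x^\star$ from all sufficiently close starting points. Its rate is
$$R=\max\{\lambda'^T(H-\tau I)\lambda:\ \lambda,\lambda'\ge0,\ \lambda^TH\lambda\le1,\ \lambda'^TH\lambda'\le1\}<1.\tag{5}$$
This holds for every rule for choosing among minimizers in Step 2.

*Sketch of Proof.* Near $x^\star$, the weights can shrink an entry that overshoots, but cannot enlarge one that falls short. Lemma 1 turns this into the recursion $e\mapsto Fe$, up to terms of higher order. Lemma 2 shows that a slow start stays slow. See Appendix A. ∎

Our main result evaluates (5).

**Theorem 2.** Let $A$ be Gaussian and $x^\star$ deterministic. Let $k\to\infty$ with $\limsup k/m<1$. Then, uniformly over $0<\eta m\le1$,
$$R=1-\eta m+(1+o(1))\,\eta m\sqrt{1-(1-k/m)^2}.$$

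*Sketch of Proof.* The lower bound takes $\lambda=\lambda'$ and uses Lemma 3. Lemma 4 shows that distinct vectors do no better. See Appendix B. ∎

The definition of $R$ allows the starting point to depend on $A$. In the following regime, the usual start already has the worst rate.

**Theorem 3.** Let $A$ be Gaussian, and let $x^\star$ be deterministic with nonzero entries $\pm1$. Let $k\to\infty$, $m/(k^2\log n)\to\infty$, $\eta=1/m$ and $x^0=0$. Then the lower and upper limits of $|x^p-x^\star|^{1/p}$ as $p\to\infty$ both equal $(1+o(1))\sqrt{2k/m}$.

Finally, we allow the signal to depend on the matrix.

**Theorem 4.** Let $A$ be Gaussian, $m\ge k\to\infty$ and $n/k\to\infty$. With probability tending to one, there is a signal with $k$ nonzero entries $\pm1$ such that, for all $\eta>0$,
$$R^2\ge(1-o(1))\frac{2k\log(n/k)}{m+2k\log(n/k)}.$$

These theorems describe the tradeoff as follows. Among the step sizes allowed in [5], $\eta=1/m$ is asymptotically best. With this step, a rate $r\in(0,1)$ for a fixed signal costs
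$$m=(1+o(1))\,\frac{k}{1-\sqrt{1-r^2}}$$
measurements, independently of $n$. When the global convergence condition of [5] also holds, $R$ is the worst asymptotic rate over all starting points.

The event used in the proof of [5, Theorem 1] does not depend on the signal. Theorem 4 shows that, as such a uniform guarantee, their factor has the optimal order. For ROTP there is no positive asymptotic rate to determine: by Lemma 1, it terminates one step after coming close to $x^\star$.

The local rate of IHT is $\|I-\tau G\|_{\rm op}$ [6]. By Fact 1, its minimum over $\tau$ is $(1+o(1))\,2\sqrt\kappa/(1+\kappa)$. This is larger than $\rho$, because
$$4-(2-\kappa)(1+\kappa)^2=(1-\kappa)^2(2+\kappa)>0.$$

## IV. Numerical Values

The table evaluates the limiting formulas and reports no simulations. ROT uses $\eta=1/m$, and IHT uses its best constant step. The last two columns give the asymptotic number of iterations per decimal digit. They do not reflect the higher cost of one ROT iteration.

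| $m/k$ | ROT rate | IHT rate | ROT iterations | IHT iterations |
|---|---|---|---|---|
| 2 | 0.866 | 0.943 | 16.0 | 39.1 |
| 5 | 0.600 | 0.745 | 4.5 | 7.8 |
| 10 | 0.436 | 0.575 | 2.8 | 4.2 |
| 100 | 0.141 | 0.198 | 1.2 | 1.4 |

## V. Conclusion and Future Work

For noiseless Gaussian measurements, we have found the exact asymptotic rate of ROT throughout the step-size range of [5]. It remains open to evaluate (5) for $\eta m>1$, to treat other sub-Gaussian matrices, and to extend Theorem 3 to $m$ of order $k\log(n/k)$.

## Appendix A. Proof of Theorem 1

Let $r_*$ be the maximum in (5). Substituting $\lambda=Gv$ and using (1) gives
$$r_*=\max\{\|Fv\|:v\in K,\ \|v\|=1\}.$$
Since $\lambda'^T\lambda\ge0$, Cauchy–Schwarz gives $r_*\le1$. Equality would require both $\lambda=\lambda'\neq0$ and $\lambda'^T\lambda=0$. Hence $r_*<1$.

By Lemma 1, if $x^p$ is close to $x^\star$, then $x^{p+1}$ has support $S$ and error $O(|x^p-x^\star|)$. For nearby iterates supported on $S$, put $e^p=(x^\star-x^p)_S$. Then $d=Me^p$ and $\epsilon=O(\|e^p\|)$, so
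$$e^{p+1}=Fe^p+O(\|e^p\|^{3/2}).\tag{6}$$
The map $F$ is Lipschitz, positively homogeneous and takes values in $K$. Thus, for fixed $j\ge2$,
$$\|e^{p+j}\|\le\big(\|M\|_{\rm op}\,r_*^{j-1}+o(1)\big)\|e^p\|\qquad\text{as }e^p\to0.$$
One large $j$ gives local geometric convergence. Letting $j\to\infty$ gives $R\le r_*$.

If $r_*>0$, start with error $e^0=tv$, where $v\in K$ attains $r_*$ and $t>0$ is small. By (6) and geometric convergence, Lemma 2 applies with $\Sigma=O(\sqrt t)$. This run has rate at least $r_*-O(\sqrt t)$. Let $t\to0$. ∎

## Appendix B. Proof of Theorem 2

Write $R_\tau$ for (5). Taking $\lambda=\lambda'$ for the lower bound, and writing $H-\tau I=(1-\tau)H+\tau(H-I)$ for the upper bound, we get
$$1-\tau\mu\le R_\tau\le1-\tau+\tau R_1.$$
It suffices to show that $1-\mu$ and $R_1$ both equal $(1+o(1))\rho$. By passing to subsequences, we may assume that $\kappa$ converges.

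**Case I: the limit is positive.** Lemma 3 handles $\mu$ and the lower bound on $R_1$. Suppose that, along a subsequence, $R_1\ge\rho+\delta_0$ with probability bounded away from zero, where $\delta_0>0$. By Fact 1, we may also require $\|\Phi\|_{\rm op}\le2$.

Let $\lambda=Gv$ and $\lambda'=Gv'$ attain $R_1$, so that $\|v\|=\|v'\|=1$. The vectors $v^\pm=(v\pm v')/2$ are $G$-orthogonal, and $v^+\ne0$ because $K$ contains no line. Put
$$\alpha=\|v^+\|,\quad \beta=\|v^-\|,\quad z=\frac{v^+}{|v^+|},\quad s=\Phi z,\quad r=\frac{\Phi v^-}{\beta},\quad b=\Phi^Tr,\quad a=\frac{Gv^+}{\alpha}.$$
If $\beta=0$, take any unit $r\perp s$. Then $s\perp r$, $b\perp z$, $|a|,|b|,|s|\le2$, and
$$\alpha^2+\beta^2=1,\qquad a^Tz=|s|,\qquad \alpha a\pm\beta b\ge0,\tag{7}$$
$$\alpha^2(1-|a|^2)+\beta^2(|b|^2-1)\ge\rho+\delta_0.\tag{8}$$

Let $\mathcal X$ consist of all tuples as in Lemma 4 for which (7) and (8) hold with some $|a|\le2$ and $\alpha,\beta\ge0$. By that lemma, with probability tending to one, some tuple in $\mathcal X$ satisfies (4) with $\delta=o(1)$. We show that this is impossible. The relations below hold up to additive $o(1)$ errors.

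Put $\mathsf h=(h_1,h_2)$ and $(t_1,t_2)^T=t=\mathsf h^Tz$. The vectors $g_1,g_2$ are asymptotically orthonormal, and $\mathsf h^T\mathsf h=\kappa I$. The first relation of (4) gives
$$|P_r^\perp g_1|^2=1-t_1^2,\qquad (g_2^Tr)^2\le1-t_1^2.$$
The second then gives $1\le(|s|+|t_2|)^2+t_1^2\le(|s|+|t|)^2$. For a suitable unit $\omega\in\mathbb R^2$, (7) shows that
$$|s|+|t|=z^T(a+\mathsf h\omega)\le|a+\mathsf h\omega|.$$
Squaring the third relation gives $\kappa-t_1^2-2h_1^Tb+|b|^2\le1-t_1^2$. Therefore
$$1-|a|^2\le\kappa+2|\mathsf h^Ta|,\qquad |b|^2-1\le-\kappa+2|\mathsf h^Tb|.\tag{9}$$

Put $s_0=\sqrt{\kappa/2}$ and $c_0=\sqrt{1-\kappa/2}$, so that $c_0>s_0$ and $(c_0\pm s_0)^2=1\pm\rho$. Define the quadratic form $N(x)=|\mathsf h^Tx|^2-s_0^2|x|^2$. In (9), apply $2y\le\gamma+y^2/\gamma$, with $\gamma=s_0(c_0-s_0)$ for $a$ and $\gamma=s_0(c_0+s_0)$ for $b$. Rearranging gives
$$(c_0-s_0)^2-|a|^2\le\frac{N(a)}{s_0c_0},\qquad |b|^2-(c_0+s_0)^2\le\frac{N(b)}{s_0c_0}.$$
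By the parallelogram identity, the left side of (8) is at most
$$\rho+\frac{N(\alpha a+\beta b)+N(\alpha a-\beta b)}{2s_0c_0}.$$

For $x\ge0$ we have $|\mathsf h^Tx|\le|x|\max_{|\omega|=1}|(\mathsf h\omega)_+|$. The maximum is $s_0+o(1)$, by the law of large numbers and a finite net of the circle. By (7), both values of $N$ are thus at most $o(1)$. This contradicts (8).

**Case II: $\kappa\to0$.** Let $Q_1=\max u^TWu$ and $Q_2=\max u^TWu'$, over nonnegative vectors in the unit ball. By (3), $H=I+\sqrt\kappa\,(W+o(1))$ in operator norm. Hence
$$(1-\mu)_+/\sqrt\kappa=Q_1+o(1),\qquad R_1/\sqrt\kappa=Q_2+o(1).\tag{10}$$
Case I applies to $m=\ell k$ for each integer $\ell\ge2$. By diagonalization, its conclusion also holds for $m=\ell_kk$ with some $\ell_k\to\infty$. Along that sequence $\rho/\sqrt\kappa\to\sqrt2$, so (10) gives $Q_1,Q_2\to\sqrt2$. The laws of $Q_1$ and $Q_2$ do not depend on $m$. Thus (10) proves the claim for every sequence with $\kappa\to0$. ∎

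## Appendix C. Proof of Theorem 3

Here $e^0=\mathbf 1$. Put $L=3\sqrt\kappa$ and $\omega=k\sqrt{(\log n)/m}\to0$. By Fact 1 and Gaussian union bounds, with probability tending to one we have $\|M\|_{\rm op}\le L$, $\sigma\ge1/2$, $\max_j|\phi_j|\le2$, and
$$|\phi_j^T\Phi\mathbf 1|+|\Phi^T\phi_j|\le C\sqrt{k(\log n)/m}\qquad(j\notin S).$$
Since $|M\mathbf 1|\le L\sqrt k\to0$, we have $e^0\in K$.

By induction, Lemma 1 applies at every step, with
$$\epsilon_0\le C'\omega,\qquad \epsilon_p\le C'\omega\|e^p\|\quad(p\ge1),\qquad \|e^{p+1}\|\le2L\|e^p\|.$$
So the run converges, and Theorem 2 gives the upper bound. Moreover, the numbers $\delta_p=6\sqrt{\epsilon_p}$ have sum $o(1)$.

Since $\Pi d\ge d$ and $\|\Pi d\|\le\|d_+\|$, the Euclidean version of (2) gives
$$|\Pi d-d_+|^2\le|\Pi d|^2-|d_+|^2\le o(1)|d|^2.$$
With (3), this yields $Fv/\sqrt\kappa=(Wv)_++o(1)|v|$ uniformly in $v$. For fixed $j$, therefore, $|\kappa^{-j/2}e^j-v^j|=o(\sqrt k)$, with $v^j$ as in Lemma 5. Hence $q(e^j)\to n_{j+1}/(3n_j)$.

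Lemma 2, with $c=1/10$, gives
$$\liminf_p\|e^p\|^{1/p}\ge(n_{j+1}/n_j-o(1))\sqrt\kappa.$$
Taking $j$ large completes the proof. ∎

## Appendix D. Proof of Theorem 4

Take a support $S\ni1$. In (5), let $\lambda$ be supported on $\{1\}$ and $\lambda'$ on $S\setminus\{1\}$. The term containing $\tau$ vanishes. Every sign pattern of $\lambda'$ is available by choosing the signs of $x^\star$. Maximizing over $\lambda'$ and using Schur complements, we obtain signs, independent of $\tau$, for which
$$R^2\ge1-\frac1{G_{11}H_{11}}=\cos^2\angle\big(a_1,\ \operatorname{span}\{a_j:j\in S\setminus\{1\}\}\big).$$

The numbers $c_j=a_j^Ta_1/|a_1|$, $j\ge2$, are independent standard normals. Let $S\setminus\{1\}$ index the $k-1$ largest in magnitude, and let $\Lambda$ be the sum of their squares. For fixed $\delta\in(0,1)$, the number of $c_j^2$ exceeding $(2-\delta)\log(n/k)$ is binomial with mean much larger than $k$. Thus $\Lambda\ge(2-o(1))k\log(n/k)$.

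The vector $\Lambda^{-1/2}\sum_{j\in S\setminus\{1\}}c_ja_j$ has component $\sqrt\Lambda$ along $a_1$. Given $a_1$ and all $c_j$, its component in $a_1^\perp$ is standard Gaussian. Hence $R^2\ge\Lambda/(\Lambda+(1+o(1))m)$. ∎

## Appendix E. Proof of Lemmas

### A. Proof of Lemma 1

Write $u=u^p$. On $S$ we have $u_i\ge x_{\min}/2$. For feasible $w$, put $z=(x^\star-u\odot w)_S$. Then $z\ge d$, and
$$\sum_{j\notin S}w_j=\sum_{i\in S}\frac{z_i-d_i}{u_i}\le\frac{2\sqrt k}{\sigma x_{\min}}\|z-d\|.$$
So $|y-A(u\odot w)|/\sqrt m$ is within $\epsilon\|z-d\|$ of $\|z\|$.

The vector $\bar z=\Pi d$ satisfies $d\le\bar z\le x_S^\star$. It arises from a feasible $w$, since the remaining weight is at most $k\le n-k$. Also $\|\bar z\|\le\|d\|$ and $\|\bar z-d\|\le\|d\|$. Any minimizer therefore satisfies
$$(1-\epsilon)\|z\|-\epsilon\|d\|\le\|\bar z\|+\epsilon\|d\|.$$
Hence $\|z\|\le\|\bar z\|+6\epsilon\|d\|\le4\|d\|$, and (2) gives $\|z-\bar z\|^2\le30\epsilon\|d\|^2$.

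The entries of $u\odot w$ on $S$ are at least $x_{\min}/2$. The others have magnitude at most $x_{\min}/4$, because $\epsilon\le1/2$ and $\max_j|\phi_j|\ge\sigma$. Thus $\mathcal H_k$ keeps $S$. ∎

### B. Proof of Lemma 2

Replacing $M$ by $M/L$ and $e^p$ by $e^p/L^p$, assume $L=1$. Then $F$ is 1-Lipschitz, so $|q(v)-q(v')|\le2\|v-v'\|/\|v\|$. By self-adjointness and (1),
$$\|Fv\|^2=\langle MFv,v\rangle_G\le\|F^2v\|\,\|v\|+\|Fv\|\,\|v-\Pi v\|.$$
Thus $q(v)\le q(Fv)+\|v-\Pi v\|/\|v\|$ whenever $Fv\neq0$.

Suppose $q(e^i)\ge c$ for $i\le p$. Then $\|e^{i+1}\|\ge c\|e^i\|/2$ for these $i$. Since $F$ takes values in $K$, we have $\|e^p-\Pi e^p\|/\|e^p\|\le2\delta_{p-1}/c$, with $\delta_{-1}=0$. Consequently
$$q(e^{p+1})\ge q(Fe^p)-2\delta_p/c\ge q(e^p)-2(\delta_{p-1}+\delta_p)/c.$$
Summing gives $q(e^{p+1})\ge q(e^j)-4\Sigma/c$ for $j\le p$. The case $j=0$ closes the induction. Finally, $\|e^{p+1}\|/\|e^p\|\ge q(e^p)-\delta_p$. ∎

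### C. Proof of Lemma 3

Let $\lambda$ attain $\mu$, with support $T$. Then $\lambda_T$ is a local maximum of the Rayleigh quotient of $H_{TT}$, so it is a top eigenvector. Optimality also gives $H_{T^cT}\lambda_T\le0$.

Now fix $T$ of size $t\ge1$. The matrix $(H_{TT})^{-1}$ is the Gram matrix of $\Phi_T$ projected away from the span of $\Phi_{T^c}$. It has the law of $X^TX/m$, with $X$ Gaussian of size $(m-k+t)\times t$. Its smallest eigenvalue $\mu_T$ is almost surely simple, with an eigenvector $v$ having no zero entry.

The vector $H_{T^cT}v$ is a nonzero multiple of $(G_{T^cT^c})^{-1}\Phi_{T^c}^T\Phi_Tv$. Given $\Phi_{T^c}$ and $H_{TT}$, this is a nondegenerate Gaussian vector. So it too has no zero entry.

Let $E_T$ be the event that all entries of $(v,-H_{T^cT}v)$ have the same sign. Changing column signs preserves $\mu_T$ and the law of $\Phi$, and changes the corresponding signs of this vector. Exactly two of the $2^k$ choices produce $E_T$. For every Borel set $\mathcal B$, therefore,
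$$\mathbf P(\mu\in\mathcal B)\le2\cdot2^{-k}\sum_{T\ne\emptyset}\mathbf P(\mu_T\in\mathcal B).$$
A uniformly random $T$ has size $(1/2+o(1))k$. For such $T$, Fact 1 gives
$$\mu_T=\big(\sqrt{1-\kappa/2}-\sqrt{\kappa/2}\big)^2+o(1)=1-\rho+o(1).\qquad∎$$

### D. A perturbation lemma

Call the first two coordinates of a vector its *head* and the rest its *tail*. Let $[U,U']$ be the inner product of the heads minus that of the tails. Consider points $Y=(U_1,U_2,V_1,V_2)$, with $U_i\in\mathbb R^{2+k}$ and $V_i\in\mathbb R^{2+m}$ of norm at most 2. Define
$$D(Y,Y')=|\operatorname{heads}(Y)-\operatorname{heads}(Y')|^2+\big([U_1,U_2']-[U_2,U_1']\big)^2.$$

**Lemma 6.** For every $\epsilon'>0$ there is a constant $C'$ with the following property in all dimensions. There is a random function $P(Y)=\gamma^T\chi(Y)$, where $\gamma$ is standard Gaussian and $\chi$ is an independent random smooth map, bounded by $C'$ and $C'$-Lipschitz, such that $\mathbf E\langle D\rangle\le\epsilon'$ for every finitely supported probability measure $\pi$. Here $\langle\cdot\rangle$ averages over independent samples from the measure proportional to $e^P\pi$.

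*Proof. Step 1.* We claim that for each $\delta>0$, any sufficiently long list of points contains a pair with $D\le\delta$. The required length does not depend on the dimension.

By pigeonholing, assume that all heads are close. Color each pair $i<j$ by the intervals of length $\iota$ containing
$$[U_1^i,U_2^j],\qquad [U_2^i,U_1^j],\qquad (U_1^i)^TU_1^j.$$
Ramsey's theorem gives a monochromatic list indexed by $-N,\dots,N$. Let $\bar U^-$ and $\bar U^+$ be the averages of $U_1^i$ over negative and positive $i$. The third color gives $|\bar U^--\bar U^+|^2\le2\iota+16/N$. The first two intervals contain $[\bar U^-,U_2^0]$ and $[U_2^0,\bar U^+]$, so they are close. Small $\iota$ and large $N$ prove the claim.

*Step 2.* Direct sums and tensor products give $D(Y,Y')^j=\alpha(Y)^T\beta(Y')$ with polynomial maps $\alpha,\beta$. Their bounds and Lipschitz constants depend only on $j$. By symmetry, $D^j$ is the difference of the Gram kernels of $(\alpha+\beta)/2$ and $(\alpha-\beta)/2$.

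These two maps have equal norms, because $D(Y,Y)=0$. Append to both the coordinate $(K_j-|\alpha+\beta|^2/4)^{1/2}$, with $K_j$ a large constant, and normalize. This gives
$$D^j=K_j(C_j^+-C_j^-),$$
where $C_j^\pm$ are Gram kernels of smooth unit-vector maps with dimension-free Lipschitz constants.

Let $Z_j^\pm$ be independent centered Gaussian processes with these covariances. Put $P=\sum_{j\le J,\pm}x_j^\pm Z_j^\pm$, with independent coefficients uniform on $[v,2v]$, where $v\ge1$.

Consider one term $xZ$, with kernel $C$, and hold the other coefficients fixed. In the rest of this proof, $\mathbf E$ is over the Gaussian variables only. The function $\varphi(x)=\log\int e^Pd\pi$ is convex. Write $\bar\varphi=\mathbf E\varphi$. On $[0,3v]$, integration by parts and the Gaussian Poincaré inequality give
$$0\le\bar\varphi'(x)=x(1-\mathbf E\langle C_{12}\rangle)\le6v,\qquad \mathbf E|\varphi-\bar\varphi|=O_J(v),$$
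where subscripts on $C$ now label samples.

The average over $x\in[v,2v]$ of $\bar\varphi''=\mathbf E\langle(Z-\langle Z\rangle)^2\rangle$ is thus at most 6. With $h=\sqrt v$, convexity gives
$$|\varphi'-\bar\varphi'|(x)\le\bar\varphi'(x+h)-\bar\varphi'(x-h)+h^{-1}\sum_{i=-1}^1|\varphi-\bar\varphi|(x+ih).$$
The expectation of the right side has average $O_J(\sqrt v)$. Therefore $\mathbf E\langle|Z-\mathbf E\langle Z\rangle|\rangle$ has average $O_J(\sqrt v)$.

For any function $f$ of $\ell$ samples with $|f|\le1$, integration by parts gives
$$\Big|\ell\,\mathbf E\langle fC_{1,\ell+1}\rangle-\mathbf E\langle f\rangle\,\mathbf E\langle C_{12}\rangle-\sum_{i=2}^\ell\mathbf E\langle fC_{1i}\rangle\Big|\le\frac{\mathbf E\langle|Z-\mathbf E\langle Z\rangle|\rangle}{v}.\tag{11}$$
Subtracting gives the same approximate identity for each $D^j$, $j\le J$. Choose $v=v_J$ so that the sum of these error bounds has average at most $1/J$.

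*Step 3.* Suppose no $J$ works. For each $J$, take a dimension and a measure $\pi$ that violate the conclusion. Since $D$ is bounded, Markov's inequality gives coefficients for which $\mathbf E\langle D\rangle\ge\epsilon'/2$ and the total error is $O(1/(\epsilon'J))$.

Along a subsequence, the arrays $D_{ii'}=D(Y^i,Y^{i'})$ converge in law to an exchangeable array. By (11), given the entries among the first $\ell$ indices, the conditional law of $D_{1,\ell+1}$ in the limit is
$$\frac1\ell\operatorname{Law}(D_{12})+\frac1\ell\sum_{i=2}^\ell\delta_{D_{1i}}.$$
Put $q=\mathbf P(D_{12}>\epsilon'/4)>0$. Let $E_\ell$ be the event that all pairs among the first $\ell$ indices have $D>\epsilon'/4$. Given $E_\ell$, each of the $\ell$ new pairs fails this condition with probability $(1-q)/\ell$. Hence $\mathbf P(E_{\ell+1})\ge q\,\mathbf P(E_\ell)>0$ for every $\ell$.

But $E_\ell$ is open, so Step 1 and the portmanteau theorem give $\mathbf P(E_\ell)=0$ for large $\ell$. This is a contradiction. ∎

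### E. Proof of Lemma 4

Fix $\epsilon>0$ and an $\epsilon$-net $\mathcal N\subset\mathcal X$. Choose $B=B(\epsilon)>0$ with $\log|\mathcal N|\le\epsilon Bm$. Below, $C$ denotes absolute constants.

For $\xi=(z,r,s,b)$ and $\theta=(\theta_1,\nu_1,\theta_2,\nu_2)\in\mathbb R^m\times\mathbb R\times\mathbb R^k\times\mathbb R$, define $Y(\xi,\theta)$ by
$$U_1=(1,0,z),\quad U_2=(\theta_2^Tz,\nu_2,\theta_2),\quad V_1=(\theta_1^Tr,\nu_1,\theta_1),\quad V_2=(1,0,r).$$
Let $\Theta_\xi$ be the convex set on which $|\theta|\le1$, $|P_r^\perp\theta_1|\le\nu_1$ and $|P_z^\perp\theta_2|\le\nu_2$.

Take $\Phi$, $\mathsf g=(g_1,g_2)$, $\mathsf h=(h_1,h_2)$ and a $2\times2$ matrix $\Gamma$ independent, all with $N(0,1/m)$ entries. Put
$$\Xi_t=\begin{pmatrix}\sqrt t\,\Gamma&\sqrt{1-t}\,\mathsf h^T\\ \sqrt{1-t}\,\mathsf g&\sqrt t\,\Phi\end{pmatrix},\qquad X_t(\xi,\theta)=\sum_{i=1}^2V_i^T\Xi_tU_i-\theta_1^Ts-\theta_2^Tb,$$
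and $\Psi_t=\max_{\xi\in\mathcal N}\min_{\theta\in\Theta_\xi}X_t$. We first prove
$$\mathbf E\Psi_1\le\mathbf E\Psi_0+C\epsilon+o(1).\tag{12}$$

*Covariances.* The process is linear in $\theta$, so $X_t=\theta^TZ_t(\xi)$ for a Gaussian vector $Z_t(\xi)$ whose mean does not depend on $t$. Direct calculation gives
$$m\frac{d}{dt}\operatorname{Cov}\big(X_t(\xi,\theta),X_t(\xi',\theta')\big)=\Delta:=\sum_{i,j=1}^2[U_i,U_j'][V_i,V_j'].$$
This is a bounded bilinear form in $(\theta,\theta')$. It vanishes identically when $\xi=\xi'$, since then $[U_1,U_1']=[U_1,U_2']=[U_2,U_1']=[V_2,V_2']=0$.

Now let $\theta\in\Theta_\xi$ and $\theta'\in\Theta_{\xi'}$, and write $[U,U']$ for the $2\times2$ matrix of brackets. We have $[U,U]=\operatorname{diag}(0,\nu_2^2-|P_z^\perp\theta_2|^2)\succeq0$. Hence
$$[U,U']+[U',U]=[U,U]+[U',U']-[U-U',U-U']\succeq-D\,I.$$
The same holds for $V$. The antisymmetric part of $[U,U']$ has norm at most $\sqrt D$. Splitting $\Delta$ into its symmetric and antisymmetric contributions gives
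$$\Delta\ge-C\sqrt D.\tag{13}$$

*Interpolation.* Let $f_\xi$ be the convolution of
$$Z\mapsto\min_{\theta\in\Theta_\xi}\big(\theta^TZ+\epsilon|\theta|^2/2\big)$$
with a smooth probability density supported in the $\epsilon$-ball. It is within $2\epsilon$ of $\min_{\Theta_\xi}\theta^TZ$. Its gradient $\theta_\xi(Z)$ lies in $\Theta_\xi$ and is $1/\epsilon$-Lipschitz.

Take an independent $P$ from Lemma 6 with $\epsilon'=(\epsilon/B)^2$. Define
$$\tilde f_\xi(Z)=f_\xi(Z)+\frac{P(Y(\xi,\theta_\xi(Z)))}{Bm},\qquad \psi(t)=\frac1{Bm}\mathbf E\log\sum_{\xi\in\mathcal N}e^{Bm\tilde f_\xi(Z_t(\xi))}.$$

Condition on $\Xi_t$ and $\chi$. The values of $P$ are $e^{O(m)}$ centered Gaussians of bounded variance, so $\mathbf E\max_\xi|P|=O(\sqrt m)$. It follows that $|\psi(t)-\mathbf E\Psi_t|\le3\epsilon+o(1)$.

Also $\nabla\tilde f_\xi-\theta_\xi=J_\xi^T\gamma/(Bm)$, where the Jacobian $J_\xi$ has bounded operator norm and $m+k+2$ columns. Gaussian concentration gives $\mathbf E\max_\xi|J_\xi^T\gamma|^2=O(m)$. These implied constants may depend on $\epsilon$.

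Apply the Gaussian interpolation formula to $\psi$. The blocks with $\xi=\xi'$ vanish, so
$$\psi'(t)=-\frac B2\mathbf E\big\langle\Delta(\nabla\tilde f_\xi,\nabla\tilde f_{\xi'})\big\rangle=-\frac B2\mathbf E\big\langle\Delta(\theta_\xi,\theta_{\xi'})\big\rangle+O(m^{-1/2}).$$
Here $\xi,\xi'$ are sampled independently with weights proportional to $e^{Bm\tilde f_\xi}$. Given $\Xi_t$, the resulting law of $Y$ is the $P$-tilt of a fixed measure. Lemma 6 and (13) give $\psi'(t)\le C\epsilon+o(1)$, uniformly in $t$. This proves (12).

*Endpoints.* We have
$$X_1=\theta_1^T(\Phi z-s)+\theta_2^T(\Phi^Tr-b)+O(\|\Gamma\|_{\rm op}).$$
By the hypothesis and Fact 1, $\Psi_1\ge-C\epsilon$ with probability bounded away from zero. Gaussian concentration gives $\operatorname{Var}\Psi_t=O(1/m)$. With (12), this implies $\Psi_0\ge-C\epsilon$ with probability tending to one.

Finally,
$$X_0=\theta_1^T\big(g_1+(h_1^Tz)r-s\big)+\nu_1h_2^Tz+\theta_2^T\big(h_1+(g_1^Tr)z-b\big)+\nu_2g_2^Tr.$$
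At a maximizing $\xi$, test three choices of $\theta$, with all unspecified variables zero:

- $\theta_1=\pm r$;
- $\theta_1\perp r$ and $|\theta_1|=\nu_1=1/\sqrt2$;
- $\theta_2\perp z$ and $|\theta_2|=\nu_2=1/\sqrt2$.

For small $\epsilon$, these give the three relations in (4). ∎

### F. Proof of Lemma 5

We rewrite the iteration as message passing, as in [17]. In Fact 2, define
$$f_{t+1}=\Big(Z_t+\sum_{s<t}b_{ts}f_s\Big)_+.$$
Then $v^{t+1}=(Wv^t)_+$ and $n_t^2=\mathbf Ef_t^2$.

If $f_0,\dots,f_t$ are linearly independent, then $Z_t$ is nondegenerate given $Z_0,\dots,Z_{t-1}$. So $f_{t+1}$ is not a function of those variables, whereas $f_0,\dots,f_t$ are. By induction, the Gaussian sequence is nondegenerate and all $n_t$ are positive.

Since $v^t\ge0$, we have $|v^{t+1}|^2=(v^t)^TWv^{t+1}\le(v^t)^Tv^{t+2}$. Therefore
$$n_{t+1}^2\le\mathbf EZ_tZ_{t+2}\le n_tn_{t+2}.$$
The ratios $n_{t+1}/n_t$ start at $1/\sqrt2$ and increase to a limit $\varsigma$, which is at most 2 because $\|W\|_{\rm op}\to2$. The same inequalities show that the correlation of $Z_t$ and $Z_{t+2}$ tends to one. For fixed $j$, the event
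$$E_{s,j}=\{Z_s,Z_{s+2},\dots,Z_{s+2j}>0\}$$
thus has probability tending to $1/2$ as $s\to\infty$.

By induction, all $\partial_sf_t$ and $b_{ts}$ are nonnegative. On $\{Z_t>0\}$,
$$\partial_sf_{t+1}=\mathbf 1_{s=t}+\sum_{s<u<t}b_{tu}\,\partial_sf_u.$$
Define $d_0(s)=1$ and $d_j(s)=\sum_{i<j}b_{s+2j,\,s+2i+1}\,d_i(s)$. On $E_{s,j}$ we then have $\partial_sf_{s+2j+1}\ge d_j(s)$. Consequently $b_{s+2j+1,s}\ge\mathbf P(E_{s,j})\,d_j(s)$.

The numbers $d_j=\liminf_sd_j(s)$ satisfy $d_j\ge\frac12\sum_{i<j}d_{j-1-i}d_i$. Comparing with the recursion for the Catalan numbers gives
$$\liminf_sb_{s+2j+1,s}\ge2^{-j-1}\operatorname{Cat}_j.$$

On the other hand, $0\le b_{ts}f_s\le f_{t+1}-Z_t$. Hence
$$b_{ts}\le\frac{n_{t+1}+n_t}{n_s}\le3\varsigma^{t-s}.$$
It follows that $2^{-j-1}\operatorname{Cat}_j\le3\varsigma^{2j+1}$ for every $j$. Since $\operatorname{Cat}_j^{1/j}\to4$, we obtain $\varsigma\ge\sqrt2$. ∎
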